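# Limits of Bayesian Coreset Refinement via a Sharp Convexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset replaces a large dataset with a small weighted subset during inference. Current constructions draw the subset uniformly and then tune its weights to minimize a KL divergence. Convergence to the best weights is known when the subsample can reproduce the posterior exactly. We determine how far this guarantee can be extended. In Gaussian models, the boundary lies at a KL divergence of $\log 2-\tfrac12$. Below it, the sublevel sets of the objective are convex, and the optimum can be computed in time polynomial in the input size and the number of digits required. Above it, this task is NP-hard, even for linear regression. When the optimal divergence $\varepsilon$ is small, every other stationary value is at least $(\sqrt2-1-o(1))/\varepsilon$, and this constant is sharp. Logistic regression has no positive threshold: for every fixed $\varepsilon\in(0,1)$, finding weights with divergence at most $1/\varepsilon$ is NP-hard even if divergence $\varepsilon$ is attainable.

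## 1 Introduction

Posterior sampling is costly on large datasets because each step evaluates the whole log-likelihood. Bayesian coresets [1] lower this cost by substituting a weighted sum of a few log-likelihood terms. Choosing the terms and weights together is a sparsity-constrained problem, which has been approached by greedy selection [2] and hard thresholding [3].

Naik, Rousseau and Campbell [4], concurrently with [5, 6], remove the sparsity constraint by choosing the terms uniformly at random. This leaves a smooth *refinement* problem, in which the KL divergence is minimized over nonnegative weights. The subsample supports a good coreset in many models [4, 7], but less is known about finding that coreset. The quasi-Newton method of [4, Theorem 4.3] converges exponentially to a neighbourhood of the optimum, under a condition that is verified there only for exact coresets. The convergence theory of Coreset MCMC also assumes exactness [8, Assumption 3.1]. The lower bounds of Campbell [7] concern importance weighting and coreset size, and do not address the cost of refinement.

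In this work, we ask how much inexactness refinement can tolerate. For Gaussian models, we show that KL balls are convex in the natural parameters up to radius $\log2-\frac12$, and no further (Theorem 4.1). We locate the lowest possible spurious stationary point (Theorem 4.2), and prove that the same radius separates polynomial time from NP-hardness (Theorem 4.3). For logistic regression, no fixed amount of inexactness can be tolerated (Theorem 4.4). The key observation behind the lower bounds is that the KL cost of a large weight can be concave. The objective can therefore impose the kind of sparsity that subsampling was meant to remove.

The closest geometric result is that of Zwiernik, Uhler and Richards [9], who identify a region of concavity for the likelihood of linear covariance models. In our setting it gives convexity up to half our radius, for centred Gaussians. Our proof uses a rescaled form of the Gaussian embedding of Calvo and Oller [10]. Encoding binary choices along a parabola follows Pardalos and Vavasis [11] and Matsui [12]. Concave penalties are a known source of hardness [13], and our use of exact covers follows Arora et al. [14].

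## 2 Bayesian coresets

Let $\pi\propto\pi_0\exp(\sum_{n=1}^Nf_n)$ be a posterior on $\mathbb R^D$, with prior $\pi_0$ and log-likelihood potentials $f_n$. Label the subsampled points $1,\dots,M$, and let $\pi_w\propto\pi_0\exp(\sum_{m=1}^Mw_mf_m)$. As in [4], the weights range over a set $W$ equal to either
$$
\mathcal W=[0,\infty)^M\qquad\text{or}\qquad\mathcal W_N=\{w\in\mathcal W:1^Tw=N\}.
$$
The refinement problem is
$$
\mathrm{OPT}=\inf_{w\in W}\mathcal L(w),\qquad \mathcal L(w)=\mathrm{KL}(\pi_w\|\pi).\tag{1}
$$
A point $w\in W$ is *stationary* if $\nabla\mathcal L(w)^T(w'-w)\ge0$ for all $w'\in W$. It is *spurious* if, in addition, $\mathcal L(w)>\mathrm{OPT}$. In complexity statements, the algorithm receives the prior, the entire dataset and the subsample indices. All numbers are rational and written in binary.

A *Gaussian model* has a Gaussian prior and concave quadratic potentials. The main example is linear regression, where $f_n(\theta)=-\frac12(y_n-x_n^T\theta)^2$. In such a model $\pi_w=\mathcal N(\mu,\Sigma)$, and the natural parameter $\eta=(\Lambda,h)=(\Sigma^{-1},\Sigma^{-1}\mu)$ is affine in $w$. An affine change of $\theta$ acts linearly on $\eta$, so for the analysis we may take $\pi=\mathcal N(0,I)$, with parameter $\eta_0=(I,0)$. The objective becomes
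$$
\Phi(\eta)=\tfrac12\operatorname{tr}\psi(\Sigma)+\tfrac12\|\mu\|^2,\qquad\psi(x)=x-1-\log x,\tag{2}
$$
on the convex domain $\Lambda\succ0$. Its sublevel sets are compact and the image of $W$ is a polyhedron, so the infimum in (1) is attained. Each eigenvalue $\lambda$ of $\Lambda$ contributes $\phi(\lambda)=\frac12\psi(1/\lambda)$ to (2). The function $\phi$ is increasing on $[1,\infty)$ and strictly concave on $[2,\infty)$. We write
$$
K_\star=2\phi(2)=\log2-\tfrac12\approx0.193 .
$$

Differentiating (2) in the direction of $\eta^\star=(I+E,h^\star)$ gives
$$
\langle\nabla\Phi(\eta),\eta^\star-\eta\rangle=-\tfrac12\|I-\Sigma\|_F^2-\mu^T\Sigma\mu+\tfrac12\operatorname{tr}\big((\Sigma-\Sigma^2)E\big)+\mu^T\Sigma(h^\star-E\mu).\tag{3}
$$
When $\eta^\star=\eta_0$, the last two terms vanish. Thus $\Phi$ strictly increases along rays from $\eta_0$, and there are no spurious points when an exact coreset exists.

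## 3 Construction of hard instances

In this section we describe the datasets used in the lower bounds. Their consequences are stated in Section 4.

### 3.1 Uniform subsampling

Each dataset has $J$ *types* of observation, each repeated $J^2$ times, and one *extra* observation. Hence $N=J^3+1$, and we take $M=J^2$. A subsample is *typical* if it contains every type and omits the extra observation. A uniform subsample is typical with probability at least
$$
1-Je^{-J^2/(J+1)}-1/J,
$$
which tends to one. On a typical subsample, $\pi_w$ depends only on the total weight given to each type.

### 3.2 Linear regression

Large responses make the posterior mean very sensitive to the weights. We use this sensitivity to enforce linear equations.

**Lemma 3.1.** *Let $P=\{z\ge0:Az=c\}$ be a nonempty rational polytope, and let $z\mapsto\Lambda(z)$ be a rational affine map into the symmetric $d\times d$ matrices. Suppose that on $P$, the matrix $\Lambda(z)-I$ is diagonally dominant with nonnegative diagonal, and the entries of $z$ and $\Lambda(z)$ have magnitude at most $B$. For $\varepsilon\in(0,1)$, one can construct a linear regression as in Section 3.1 such that*
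$$
\Big|\mathrm{OPT}-\min_{z\in P}\Phi(\Lambda(z),0)\Big|\le\varepsilon
$$
*for every typical subsample and both choices of $W$. The construction takes time polynomial in the input size, $B$ and $\log(1/\varepsilon)$.*

To build the dataset, let $p$ range over the vectors $\pm e_i$ and $\pm e_i\pm e_j$ with $i<j$, all divided by $3d$. Their outer products sum to at most $I/4$. Introduce variables $z_p\ge0$ and equations
$$
z_p=z_{-p},\qquad I+\sum_p(z_p-1)pp^T=\Lambda(z).
$$
By diagonal dominance, these can be solved for every $z\in P$. Write the enlarged polytope as $P'=\{z\ge0:\sum_jz_ja_j=c'\}$, and let $p_j$ be the vector attached to variable $j$, with $p_j=0$ for the original variables. On $P'$,
$$
\Lambda(z)=I+\sum_j(z_j-1)p_jp_j^T,\qquad\sum_j(z_j-1)p_j=0.\tag{4}
$$
Taking traces shows that $1^Tz$ is polynomially bounded on $P'$.

For a small rational $\delta>0$, set
$$
x_j=(p_j,\delta a_j),\qquad x_*=\Big(0,\ \delta\big(c'-\textstyle\sum_ja_j\big)\Big).
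$$
Type $j$ has covariate $x_j/J$ and response $\delta^{-2}/J$. The extra observation has covariate $x_*$ and response $\delta^{-2}$. We also include at least one null type, with covariate zero, and enough of them that $J\ge\max_{P'}1^Tz$.

Choose the prior so that $\pi=\mathcal N(0,I)$. Its precision is $I-\sum_jx_jx_j^T-x_*x_*^T$, which is positive definite for small $\delta$. Giving total weight $J^2z_j$ to type $j$ produces the natural parameter
$$
\Lambda_z=I+\sum_j(z_j-1)x_jx_j^T-x_*x_*^T,\qquad
h_z=\Big(\delta^{-2}\sum_j(z_j-1)p_j,\ \ \delta^{-1}\big(\sum_jz_ja_j-c'\big)\Big).\tag{5}
$$

### 3.3 Logistic regression

We start from the following result of Bellare et al. [15], in the form used in [14].

**Gap exact cover.** *Fix $C>1$. Given sets $S_1,\dots,S_m\subseteq[n]$ and an integer $k$, it is NP-hard to distinguish the case in which $k$ of the sets partition $[n]$ from the case in which every cover of $[n]$ uses at least $Ck$ sets.*

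We may assume that the sets are nonempty and, by repeating sets, that $m$ is large and $m\ge n,k$. Let $a_j$ be the indicator vector of $S_j$.

Fix $\varepsilon\in(0,1)$. Choose a rational $R\ge1$ whose standard normal upper tail probability $p$ lies in $[\varepsilon/(16k),\varepsilon/(8k)]$. Then $R=O(\sqrt{\log m})$. Choose an integer $\lambda$ between $\frac12e^{m(m-R)}$ and $e^{m(m-R)}$, and let $\delta=\lambda^{-4}$. These numbers need only polynomially many bits.

Write the parameter as $\theta=(t-m1,\beta+\lambda1)$, with $t\in\mathbb R^m$ and $\beta\in\mathbb R^n$. Let $\varphi$ be the standard Gaussian law of $(t,\beta)$, and define
$$
\operatorname{sp}(x)=\log(1+e^x),\qquad\ell_j=t_j-m+a_j^T(\beta+\lambda1),\qquad\ell_0=1^T(\beta+\lambda1).
$$
There are $J=2m$ types, with the following potentials:
$$
\begin{aligned}
\text{wall }j:&\quad-\operatorname{sp}(-m(t_j-m))=m(t_j-m)-\operatorname{sp}(m(t_j-m)),\\
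\text{link }j:&\quad-\operatorname{sp}(2\delta\ell_j)=-\log2-\delta\ell_j-\log\cosh(\delta\ell_j),\\
\text{extra}:&\quad-\operatorname{sp}(\lambda\ell_0)=-\lambda\ell_0-\operatorname{sp}(-\lambda\ell_0).
\end{aligned}
$$
Each is a logistic log-likelihood in $\theta$, written as an affine function minus a nonnegative remainder. Take a Gaussian prior with identity covariance, with its mean chosen to cancel the affine parts. Then $\pi\propto\varphi e^{-\rho}$, where $\rho\ge0$ is the sum of all $N$ remainders.

Give total weight $u_j/m$ to wall $j$ and $z_j/\delta$ to link $j$. The full data correspond to $u^0=4m^3$ and $z^0=4m^2\delta$. With $c_j=(u_j-u^0)-(z_j-z^0)$, we have
$$
\begin{aligned}
\log\frac{\pi_w}{\varphi}&=\sum_jc_jt_j+\Big(\lambda1-\sum_j(z_j-z^0)a_j\Big)^T\beta-\rho_w+\text{const},\\
\rho_w&=\sum_j\Big[\frac{u_j}m\operatorname{sp}(m(t_j-m))+\frac{z_j}\delta\log\cosh(\delta\ell_j)\Big].
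\end{aligned}\tag{6}
$$
Intuitively, heavily weighted links must cover $[n]$ in order to replace the missing observation. Each such link tilts $t_j$, and only wall $j$ can undo the tilt. Doing so cuts off a tail of mass about $p$, so the divergence counts the sets in the cover.

## 4 Theoretical analysis

We first describe the geometry of refinement in Gaussian models, and then turn to its complexity. The results hold for both choices of $W$ unless stated otherwise. All proofs are in Appendix A.

### 4.1 Convexity and local minima

The quasi-Newton method of [4] is motivated by the expectation that the objective has benign curvature near a good coreset. Theorem 4.1 says how good the coreset must be.

**Theorem 4.1.** *In every dimension, the set $\{\eta:\Phi(\eta)\le K\}$ is convex for $K\le K_\star$. It is not convex if $D\ge2$ and $K>K_\star$. In a Gaussian model, every stationary point with $\mathcal L(w)<K_\star$ is a global minimizer.*

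The radius does not depend on $D$, $M$, $N$ or the conditioning of the problem. When OPT is small, spurious points are excluded from a much larger region, but not from all of $W$.

**Theorem 4.2.** *(a) For every $c<\sqrt2-1$ there is an $\varepsilon_0>0$, depending only on $c$, such that in any Gaussian model with $\mathrm{OPT}\le\varepsilon_0$, every spurious point satisfies*
$$
\mathcal L(w)\cdot\mathrm{OPT}>c .
$$
*(b) For every $c>\sqrt2-1$ there is a sequence of linear regressions and subsamples, with $D=M=2$ and $W=\mathcal W_N$, having strict local minima $w$ such that*
$$
\mathrm{OPT}\to0,\qquad\mathcal L(w)\to\infty,\qquad\limsup\mathcal L(w)\cdot\mathrm{OPT}\le c .
$$

For small OPT, a descent method that starts below $0.41/\mathrm{OPT}$ and converges to a stationary point therefore finds the optimum. Without a condition on the starting point, an arbitrarily accurate coreset can coexist with an arbitrarily poor local minimum.

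### 4.2 Complexity of weight optimization

Exponential convergence, with a polynomial cost for each halving of the error, gives a run time polynomial in $\log(1/\varepsilon)$. Theorem 4.3 identifies when any method can achieve this.

**Theorem 4.3.** *Fix $K>0$. Consider the task of finding $w\in W$ with $\mathcal L(w)\le\mathrm{OPT}+\varepsilon$, given $\varepsilon$ and a Gaussian model with $\mathrm{OPT}\le K$.*

*(a) If $K<K_\star$, this can be done in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) If $K>K_\star$, it cannot be done in such time unless $\mathrm P=\mathrm{NP}$, even for linear regression.*

*(c) Without a bound on $\mathrm{OPT}$, refinement for linear regression is NP-hard to approximate within any constant factor.*

The gap in the reduction for (b) is exponentially small, so (b) does not rule out a fixed additive accuracy. For logistic regression we obtain an arbitrarily large gap at an arbitrarily small optimum.

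**Theorem 4.4.** *Fix $\varepsilon\in(0,1)$ and let $W=\mathcal W$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds weights with $\mathcal L(w)\le1/\varepsilon$ for every logistic regression that has a Gaussian prior and satisfies $\mathrm{OPT}\le\varepsilon$.*

Every coreset posterior in this theorem is strongly log-concave, so multimodality of the posterior plays no part. All three reductions work for every typical subsample. They therefore also apply to randomized algorithms that succeed with probability at least $2/3$ over a uniform subsample, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Conclusion

This paper shows how far guarantees for coreset refinement extend beyond exact coresets. In Gaussian models, high-accuracy global optimization is tractable below divergence $\log2-\frac12$ and NP-hard above it. In logistic regression, the existence of an accurate coreset on the subsample does not make even a crude one easy to find.

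These are worst-case results. The reductions use one influential observation that the subsample misses, and Theorem 4.4 uses exponentially large weights. They leave open whether Theorem 4.4 holds on $\mathcal W_N$, and whether refinement is easy for data drawn from the model.

## A Proofs

### A.1 Proof of Lemma 3.1

Let $v=\min_P\Phi(\Lambda(z),0)$. Since $I\preceq\Lambda(z)\preceq dBI$, we have $v\le\frac d2\log(dB)$. In this proof, constants in $O(\cdot)$ are independent of $\delta$, and their logarithms are polynomial in the input size and $B$.

For $z\in P'$, equations (4) and (5) give $h_z=0$ and $\Lambda_z=(\Lambda(z)\oplus I)+O(\delta)$. The function $\Phi(\cdot,0)$ is Lipschitz on $\{\Lambda\succeq I/2\}$, so $\mathrm{OPT}\le v+O(\delta)$. This also holds on $\mathcal W_N$, because $J^21^Tz\le N$ and the remaining weight can be placed on a null type.

Conversely, suppose $z\ge0$ gives divergence at most $v+1$. By (2), $\|\Lambda_z\|\le e^{2v+3}$ and $\|\Lambda_z^{-1}h_z\|^2\le2v+2$. Hence $h_z=O(1)$, and (5) gives $\sum_jz_ja_j-c'=O(\delta)$.

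Hoffman's theorem [16] bounds the distance from a point to a nonempty polyhedron by a constant times its largest constraint violation. For rational constraints, Cramer's rule shows that the logarithm of this constant is polynomial in their size. Thus $z=z'+O(\delta)$ for some $z'\in P'$, and
$$
\Phi(\Lambda_z,h_z)\ge\Phi(\Lambda_z,0)\ge\Phi(\Lambda(z'),0)-O(\delta)\ge v-O(\delta).
$$
A value of $\delta$ with polynomially many bits makes both errors at most $\varepsilon$. ∎

### A.2 Proof of Theorem 4.1

*Roadmap.*

1. The main task is to prove that along any line, at a point where $\Phi<K_\star$ and $\Phi'=0$, we have $\Phi''>0$.
2. We lift the problem to a centred Gaussian in dimension $D+1$, preserving both derivatives.
3. Lifting raises the divergence. We show that it also creates a large eigenvalue, which absorbs the increase.
4. The remaining eigenvalues cannot support a direction of nonpositive curvature. A continuity argument then gives convexity.

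*Proof.* Let $\Psi(\Lambda)=2\Phi(\Lambda,0)$, in any dimension. Let $S=\Lambda^{-1}$ have eigenvalues $\sigma_i$. For a direction $\dot\Lambda$, write $A=S^{1/2}\dot\Lambda S^{1/2}$ in an eigenbasis of $S$. Differentiation gives
$$
\Psi'=\sum_i(1-\sigma_i)A_{ii},\qquad\Psi''=\sum_{i,j}(\sigma_i+\sigma_j-1)A_{ij}^2.\tag{7}
$$

**Lifting.** Let $\eta_u=(\Lambda_u,h_u)$ be a nonconstant line, with means $\mu_u$. Suppose that $\Phi<K_\star$ and $\Phi'=0$ at $u=0$, where the mean and covariance are $\mu$ and $\Sigma$. Put $t=\|\mu\|^2<2K_\star<0.39$ and $s=1-t$. For an affine function $c_u$, define
$$
\widetilde\Lambda_u=\begin{pmatrix}\Lambda_u&-h_u/\sqrt s\\-h_u^T/\sqrt s&c_u\end{pmatrix},\qquad\frac1{r_u}=c_u-\frac{h_u^T\Lambda_u^{-1}h_u}s.
$$
Choose the intercept and slope of $c_u$ so that $r_u=s+O(u^2)$. Block inversion gives
$$
\Psi(\widetilde\Lambda_u)=2\Phi(\eta_u)+\psi(r_u)+(r_u/s-1)\|\mu_u\|^2=2\Phi(\eta_u)+\psi(s)+O(u^3),
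$$
where the last step uses $\psi'(s)=-t/s$. It therefore suffices to show that $\Psi'=0$ implies $\Psi''>0$ in (7), for $A\ne0$ and
$$
S=\begin{pmatrix}\Sigma+\mu\mu^T&\sqrt s\,\mu\\\sqrt s\,\mu^T&s\end{pmatrix}.
$$
The eigenvalues $\sigma_0\le\dots\le\sigma_D$ of this matrix satisfy
$$
\sum_{i=0}^D\psi(\sigma_i)<2K_\star+\psi(s).\tag{8}
$$

**The spectrum.** If $\sigma_0>1/2$, then $\Psi''>0$ immediately. Otherwise, let $p=1-\sigma_0\in[\frac12,1)$. The last diagonal entries of $S$ and $S^2$ both equal $s$. Since $(S-\sigma_0I)(S-\sigma_DI)\preceq0$, we have $s-(\sigma_0+\sigma_D)s+\sigma_0\sigma_D\le0$. This rearranges to
$$
\sigma_D\ge\frac{sp}{p-t}\ge1.
$$
As $\psi$ increases on $[1,\infty)$,
$$
\psi(\sigma_D)-\psi(s)\ge\frac{t(1-t)}{p-t}+\log\Big(1-\frac tp\Big).
$$
The derivative of the right side in $t$ is $t(1+t-2p)/(p-t)^2$. Its minimum on $[0,p)$ is therefore at $t=2p-1$, with value $4p-2+\log\frac{1-p}p$. Adding $\psi(1-p)+\psi(p)=-1-\log(p(1-p))$ yields
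$$
\psi(\sigma_0)+\psi(p)+\psi(\sigma_D)-\psi(s)\ge4p-3-2\log p=2K_\star+2\psi(2p)\ge2K_\star.
$$
Comparing with (8), we obtain
$$
\sum_{0<i<D}\psi(\sigma_i)<\psi(p).\tag{9}
$$
Hence $\sigma_i>p$ for every $i>0$, and all off-diagonal coefficients in (7) are positive. Also $\sigma_D<3$, because the right side of (8) is less than $0.5<\psi(3)$.

**The diagonal terms.** Their contribution to $\Psi''$ is
$$
Q-(2p-1)A_{00}^2,\qquad Q=\sum_{i>0}(2\sigma_i-1)A_{ii}^2.
$$
If $Q=0$, the condition $\Psi'=0$ forces the whole diagonal to vanish, and the off-diagonal terms give $\Psi''>0$. If $Q>0$ and $p=\frac12$, we are also done. Suppose that $Q>0$ and $p>\frac12$. The function
$$
\frac{(2x-1)\psi(x)}{(1-x)^2}=\int_0^1\frac{y(2x-1)}{1-y+yx}\,dy
$$
is increasing for $x>\frac12$, since its integrand is. With (9) and $1\le\sigma_D<3$, this gives
$$
\sum_{i>0}\frac{(1-\sigma_i)^2}{2\sigma_i-1}<\frac{(1-p)^2}{2p-1}+1=\frac{p^2}{2p-1}.
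$$
The condition $\Psi'=0$ reads $pA_{00}=-\sum_{i>0}(1-\sigma_i)A_{ii}$. By Cauchy–Schwarz, $(2p-1)A_{00}^2<Q$. Thus $\Psi''>0$.

**Convexity.** Let $K<K_\star$ and $\Phi(\eta_1),\Phi(\eta_2)\le K$. For $u\in[0,1]$, let $H(u)$ be the maximum of $\Phi$ on the segment joining the two points $\eta_0+u(\eta_i-\eta_0)$. By monotonicity along rays, both endpoint values are at most $K$.

The function $H$ is continuous and $H(0)=0$. If $H(1)>K$, then $K<H(u)<K_\star$ for some $u$. That maximum is attained in the interior of the segment, where $\Phi'=0$ and $\Phi''\le0$. This contradicts the claim just proved. Convexity for $K=K_\star$ follows by shrinking the endpoints towards $\eta_0$ and taking a limit.

Next, suppose $\Phi(\eta')<\Phi(\eta)<K_\star$. Then $\eta'$ is interior to the convex set $\{\Phi\le\Phi(\eta)\}$, and $\nabla\Phi(\eta)\ne0$ by (3). Hence $\langle\nabla\Phi(\eta),\eta'-\eta\rangle<0$, which proves the statement about stationary points.

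Finally, if $K>K_\star$, choose $\gamma>0$ with $\phi(2)+\phi(2+\gamma)=K$. The centred Gaussians with precisions $\operatorname{diag}(2,2+\gamma,1,\dots,1)$ and $\operatorname{diag}(2+\gamma,2,1,\dots,1)$ both have divergence $K$. By strict concavity of $\phi$, their midpoint has divergence greater than $K$. ∎

### A.3 Proof of Theorem 4.2

**(a)** Consider a sequence of problems, of arbitrary dimensions, with $\varepsilon=\mathrm{OPT}\to0$. Suppose they have spurious points with $\varepsilon\mathcal L(w)\to c_0\le1$. It suffices to prove that $c_0\ge\sqrt2-1$.

Let $(I+E,h^\star)$ be an optimal parameter. By (2), $\|E\|_F^2\le(4+o(1))\varepsilon$ and $\|h^\star\|\to0$. At the spurious point, put
$$
r=\|I-\Sigma\|_F,\qquad v=(\mu^T\Sigma\mu)^{1/2},\qquad S=\|\Sigma\|\le1+r.
$$
Stationarity and (3) give
$$
\tfrac12r^2+v^2\le\tfrac12\operatorname{tr}\big((\Sigma-\Sigma^2)E\big)+\mu^T\Sigma h^\star-\mu^T\Sigma E\mu.\tag{10}
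$$
Since $\|\Sigma\mu\|\le\sqrt S\,v$, the first two terms on the right are at most
$$
\tfrac12Sr\|E\|_F+\sqrt S\,v\|h^\star\|=o(1+r^2+v^2).
$$
The symmetric part of $ab^T$ has squared Frobenius norm $\frac12(\|a\|^2\|b\|^2+(a^Tb)^2)$. Using $\|\mu\|^2\le2\mathcal L(w)$, we get
$$
|\mu^T\Sigma E\mu|\le\frac{\|E\|_F}{\sqrt2}\big(\sqrt S\,v\|\mu\|+v^2\big)\le2\sqrt{c_0S}\,v+o(1+r^2+v^2).
$$
The bound $2\sqrt{c_0S}\,v\le\frac12v^2+2(1+r)$ now shows that $r$ and $v$ are bounded. The bound $2\sqrt{c_0S}\,v\le v^2+c_0S$ then gives
$$
\tfrac12r^2\le c_0S+o(1).\tag{11}
$$

The smallest eigenvalue of $\Sigma$ must tend to zero. Otherwise, $\mu$ would be bounded along a subsequence, and the right side of (10) would tend to zero there. This would give $r,v\to0$ and $\mathcal L(w)\to0$, contrary to Theorem 4.1.

Thus $r^2\ge1-o(1)$, and (11) keeps $S$ away from zero. The smallest and largest eigenvalues are then distinct, so $r^2\ge1+(S-1)^2-o(1)$. Substituting in (11),
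$$
c_0\ge\min_{S>0}\frac{1+(S-1)^2}{2S}=\sqrt2-1.
$$

**(b)** Let $\delta\to0$, and define Gaussians $A$ and $B$ by
$$
\Sigma_A=\operatorname{diag}(\sqrt2,\delta^3),\quad\mu_A=\sqrt c\,(-1,\,2/\delta),\qquad\Lambda_B=\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix},\quad h_B=0.
$$
Then $\Phi(\eta_A)\sim2c/\delta^2$ and $\Phi(\eta_B)\sim\delta^2/2$. By (3),
$$
\langle\nabla\Phi(\eta_A),\eta_B-\eta_A\rangle\to\sqrt2\,c-(2-\sqrt2)>0.
$$
For small $\delta$, the point $\eta_A$ is therefore a strict local minimum on the segment $[\eta_A,\eta_B]$. It remains to realize this segment as the image of $\mathcal W_N$.

Put $\alpha=(1-1/\sqrt2)^{1/2}$, and take the prior precision to be $\Lambda_0=\operatorname{diag}(1-\alpha^2,1-\delta^2/\alpha^2)$. Then
$$
\Lambda_A=\Lambda_0+aa^T,\qquad\Lambda_B=\Lambda_0+bb^T,
$$
where $a$ is a nonzero multiple of $e_2$ and $b=(\alpha,\delta/\alpha)$. As $a$ and $b$ are independent, we can solve $h_A=y_1a-y_2b$. Give the prior linear coefficient $-y_2b$, and subsample the observations $(a,y_1)/\sqrt N$ and $(b,y_2)/\sqrt N$. The weights $(N,0)$ and $(0,N)$ give $A$ and $B$.

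For large $N$, the matrix $I-\Lambda_0-(aa^T+bb^T)/N$ is positive definite, so it equals $x_3x_3^T+x_4x_4^T$ for independent vectors $x_3,x_4$. Add observations with these covariates, and choose their responses to make the full linear coefficient zero. Give all remaining observations covariate zero. Then $\pi=\mathcal N(0,I)$. ∎

### A.4 Proof of Theorem 4.3

*Roadmap.*

1. For (a), we replace the objective by the convex gauge of a sublevel set, and bisect over the level.
2. For (b), we build a polytope of positive semidefinite $2\times2$ matrices that contains a singular matrix exactly when a Subset Sum instance is solvable. Just above the threshold, $\Phi$ detects this singularity.
3. For (c), we use the logarithmic growth of $\phi$ to count the sets in a cover.

*Proof.* **(a)** We may assume that $K$ is rational and $\varepsilon$ is small. For rational $k\in[\varepsilon,K]$, let $\gamma_k$ be the Minkowski gauge of $\{\Phi\le k\}$ centred at $\eta_0$. By Theorem 4.1, it is a finite convex function on the whole parameter vector space.

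When $\Phi(\eta)\le1$, the eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$. By (3), the radial derivative $\langle\nabla\Phi(\eta),\eta-\eta_0\rangle$ then lies between two universal positive multiples of $\Phi(\eta)$. This has two consequences. First, bisection along a ray evaluates $\gamma_k$ to polynomially many bits in polynomial time. Second, $\gamma_k(\eta)\le1+\varepsilon$ implies $\Phi(\eta)\le k+C_0\varepsilon$, for a universal constant $C_0$. All evaluations can be made in the original coordinates.

The entries of an optimal natural parameter are at most exponential in a polynomial of the input size. By Carathéodory's theorem and Cramer's rule, the same is true of some optimal weight vector. We may therefore replace $\mathcal W$ by a box, while $\mathcal W_N$ is already a simplex.

A convex function given by an approximate evaluation oracle can be minimized over such a set, to error $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$ [17, Theorem 4.3.13]. Apply this to $w\mapsto\gamma_k(\eta(w))$. Whenever $k\ge\mathrm{OPT}$, the output has divergence at most $k+C_0\varepsilon$. Each value of $k$ thus either yields weights with divergence $k+O(\varepsilon)$ or certifies that $k<\mathrm{OPT}$. Bisection over $k$ gives divergence $\mathrm{OPT}+O(\varepsilon)$, and rescaling $\varepsilon$ proves (a).

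**(b)** The NP-complete Subset Sum problem asks whether $\sum_{i=1}^ns_ib_i=T$ has a solution $b\in\{0,1\}^n$. Here the $s_i$ are positive integers, and $T$ is an integer between $0$ and $S=\sum_is_i$. Consider the nonempty polytope defined by $\alpha_0=\beta_0=0$ and
$$
\begin{gathered}
b_i,r_i\in[0,1],\qquad r_i\ge b_i+\alpha_{i-1}-1,\qquad\textstyle\sum_is_ib_i=T,\\
\alpha_i=\frac{\alpha_{i-1}+3b_i}4,\qquad\beta_i=\frac{\beta_{i-1}+6r_i+9b_i}{16}.
\end{gathered}
$$
All variables lie in $[0,1]$. The two lower bounds on $r_i$ give
$$
b_i\alpha_{i-1}-r_i\le\min\{b_i\alpha_{i-1},\,(1-b_i)(1-\alpha_{i-1})\}\le b_i(1-b_i),
$$
where the last step averages the two terms with weights $1-b_i$ and $b_i$. Hence $\Delta_i=\beta_i-\alpha_i^2$ satisfies
$$
16\Delta_i=\Delta_{i-1}+6(r_i-b_i\alpha_{i-1})+9b_i(1-b_i)\ge\Delta_{i-1}+3b_i(1-b_i).
$$
In particular, $\Delta_n\ge0$. A binary solution, with $r_i=b_i\alpha_{i-1}$, attains $\Delta_n=0$. If there is no binary solution, some $b_i$ is at distance at least $1/S$ from $\{0,1\}$, since rounding would otherwise produce one. In that case $\Delta_n\ge16^{-n}/S$ throughout the polytope.

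Multiply every variable by $\tau=1/(1+\beta_n)\in[\frac12,1]$. The constraints are linear in $\tau$ and the scaled variables, and so is the normalization $\tau+\tau\beta_n=1$. After adding slack variables, we obtain a rational polytope $P$ in standard form, on which
$$
X=\tau\begin{pmatrix}1&\alpha_n\\\alpha_n&\beta_n\end{pmatrix}
$$
is linear. This matrix has trace one and determinant $\tau^2\Delta_n\ge0$. Its smaller eigenvalue $\nu$ attains zero if Subset Sum is solvable, and is otherwise at least $16^{-n}/(4S)$.

Fix a rational $\gamma\in(0,1]$ with $2\phi(2+\gamma)<K$, and let $\Lambda=2I+\gamma X$. Then $\Lambda-I$ is diagonally dominant, and
$$
\Phi(\Lambda,0)=G(\nu):=\phi(2+\gamma\nu)+\phi(2+\gamma(1-\nu))\le2\phi(2+\gamma).
$$
The function $G$ is strictly concave and symmetric about $\frac12$. Thus $G(\nu)\ge G(0)+c_\gamma\nu$ on $[0,\frac12]$, for some rational $c_\gamma>0$. The minimum over $P$ is $G(0)$ in the solvable case, and otherwise at least $G(0)+g$, where $g=c_\gamma16^{-n}/(4S)$.

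Apply Lemma 3.1 with a tolerance of at most $g/5$, small enough that $\mathrm{OPT}\le K$. Weights within $g/5$ of optimal have divergence at most $G(0)+2g/5$ in the solvable case. In the other case, all weights have divergence at least $G(0)+4g/5$. Since $\log(1/g)$ is polynomial in the input size, evaluating (2) decides Subset Sum in polynomial time.

**(c)** Take a gap exact cover instance as in Section 3.3, and set
$$
P=\Big\{z\ge0:\sum_jz_ja_j=1\Big\},\qquad\Lambda(z)=I+m^2\operatorname{diag}(z).
$$
If $P$ is empty, which linear programming detects, there is no partition. A partition into $k$ sets gives value $k\phi(1+m^2)=(1+o(1))k\log m$. For any $z\in P$, the sets with $z_j\ge1/m$ form a cover. If every cover has at least $Ck$ sets, every value is therefore at least $Ck\phi(1+m)=(\frac12-o(1))Ck\log m$. Since $C$ is arbitrary, Lemma 3.1 with tolerance $\frac12$ completes the proof. ∎

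### A.5 Proof of Theorem 4.4

*Roadmap.*

1. We show that the full posterior is close to $\varphi$.
2. A partition into $k$ sets gives weights with divergence at most $\varepsilon$.
3. Conversely, integration by parts extracts a cover from any weights with bounded divergence.
4. Each set in that cover costs at least $p/30$, so the cover is small.

*Proof.* Use the construction of Section 3.3 with $C=1000/\varepsilon^2$. Asymptotic notation refers to $m\to\infty$ with $\varepsilon$ fixed.

**The full posterior.** We have $\operatorname{sp}(x)\le e^x$, $\log\cosh x\le x^2$ and $\operatorname{sp}(\lambda x)\le\lambda e^x$. The wall, link and extra remainders therefore have expectations under $\varphi$ of at most
$$
e^{-m^2/2},\qquad O(m^2\lambda^{-6}),\qquad\lambda e^{-n\lambda+n/2},
$$
respectively. Hence $\mathbb E_\varphi\rho=o(1)$. With $Z=\mathbb E_\varphi e^{-\rho}$, Jensen's inequality gives $-o(1)\le\log Z\le0$, and
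$$
\mathcal L(w)=\mathrm{KL}(\pi_w\|\varphi)+\mathbb E_{\pi_w}\rho+\log Z.\tag{12}
$$

**From a partition to weights.** Suppose that the $k$ sets indexed by $\mathcal I$ partition $[n]$. Set $(u_j,z_j)=(u^0+\lambda,z^0+\lambda)$ for $j\in\mathcal I$, and $(u_j,z_j)=(u^0,z^0)$ otherwise. The linear terms in (6) vanish, so $\pi_w=\varphi e^{-\rho_w}/Z_w$, where
$$
0\le\rho_w\le\rho+\sum_{j\in\mathcal I}\big(e^{m(t_j-R)}+\lambda\delta\ell_j^2\big).
$$
Here $\mathbb E_\varphi[\lambda\delta\ell_j^2]=O(m^2/\lambda)$. For $x\ge0$, the standard normal density at $R-x$ is at most $2Rp\,e^{Rx}$. Thus
$$
\mathbb E_\varphi\min\{1,e^{m(t_j-R)}\}\le p+\frac{2Rp}{m-R}\le2p.
$$
It follows that $1-Z_w\le\mathbb E_\varphi\min\{1,\rho_w\}\le2kp+o(1)\le\varepsilon/4+o(1)$. By (12),
$$
\mathcal L(w)\le-\log Z_w+\mathbb E_\varphi\rho/Z_w\le\varepsilon
$$
for large $m$.

**From weights to a cover.** Suppose $\mathcal L(w)\le1/\varepsilon$, and write $q=\pi_w$. By (12), $\mathrm{KL}(q\|\varphi)\le1/\varepsilon+o(1)$. The entropy inequality $\mathbb E_qF\le\mathrm{KL}(q\|\varphi)+\log\mathbb E_\varphi e^F$, applied to $t_j^2/4$ and $\beta_i^2/4$, shows that every coordinate has second moment $O(1)$. Consequently,
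$$
\mathbb E_q|\tanh(\delta\ell_j)|=O(m\lambda^{-3}).
$$

The density $q$ is smooth with Gaussian tails, so $\mathbb E_q\,\partial_{\beta_i}\log q=0$. By (6), this reads
$$
\sum_{j:\,i\in S_j}\Big[z_j\big(1+\mathbb E_q\tanh(\delta\ell_j)\big)-z^0\Big]=\lambda-\mathbb E_q\beta_i.
$$
Thus $\sum_{j:\,i\in S_j}z_j=(1+o(1))\lambda$, uniformly in $i$. Every $z_j$ is therefore at most $2\lambda$, and the sets indexed by
$$
\mathcal C=\{j:z_j\ge\lambda/(2m)\}
$$
cover $[n]$.

**The cost of one set.** Fix $j\in\mathcal C$, and let $q_j$ be the marginal law of $t_j$. We claim that
$$
\mathrm{KL}(q_j\|\mathcal N(0,1))\ge p/30.\tag{13}
$$
If $q(t_j\le0)<\frac14$, Pinsker's inequality gives the stronger bound $\frac18$. Assume then that $q(t_j\le0)\ge\frac14$. By (6),
$$
\partial_{t_j}\log q=c_j-g(t_j)-Y,
$$
where $g(x)=u_j\operatorname{sp}'(m(x-m))$ is nonnegative and nondecreasing, and $Y=t_j+z_j\tanh(\delta\ell_j)$ satisfies $\mathbb E_q|Y|=O(1)$. Taking expectations gives
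$$
\mathbb E_qg(t_j)=c_j+O(1).\tag{14}
$$
In particular $c_j\ge-O(1)$, so $u_j\ge z_j-O(1)\ge\lambda/(3m)$. Since $e^x/2\le\operatorname{sp}'(x)\le e^x$ for $x\le0$,
$$
g(R)\ge\frac1{12m},\qquad g(R+1/R)\ge\tfrac12e^{m/R}g(R).
$$

Let $\chi$ equal one on $(-\infty,0]$, equal zero on $[1,\infty)$, and be linear in between. Integration by parts gives
$$
\mathbb E_q[\chi(t_j)\,\partial_{t_j}\log q]=-\mathbb E_q\chi'(t_j)\le1.
$$
Since $\mathbb E_q\chi(t_j)\ge\frac14$ and $R\ge1$, we obtain $c_j\le4g(R)+O(1)$. By (14), $\mathbb E_qg(t_j)=O(m)\,g(R)$. Markov's inequality now gives
$$
q(t_j>R+1/R)=O(me^{-m/R})=o(p),
$$
because $p\ge\varepsilon/(16m)$ and $R=O(\sqrt{\log m})$.

The normal hazard rate at $x>0$ is at most $x+1/x$, so the same event has probability at least $e^{-3}p$ under $\varphi$. The KL divergence from a Bernoulli law with parameter $a$ to one with parameter $b$ is at least $a\log(a/b)-a+b$. This equals $(1-o(1))b$ when $a=o(b)$, which proves (13).

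**The size of the cover.** Since $\varphi$ is a product measure, $\mathrm{KL}(q\|\varphi)$ is at least the sum of the marginal divergences. Therefore
$$
\frac1\varepsilon+o(1)\ge\frac{|\mathcal C|\,p}{30}\ge\frac{|\mathcal C|\,\varepsilon}{480k},
$$
and $|\mathcal C|<Ck$.

Given a polynomial-time algorithm as in the theorem, run it on a typical subsample, stopping it at its time bound. Accept if its output defines a cover $\mathcal C$ with fewer than $Ck$ sets. This accepts whenever a partition into $k$ sets exists, and never when every cover has at least $Ck$ sets. It therefore decides gap exact cover, so $\mathrm P=\mathrm{NP}$. ∎
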